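# Exact dimension limits for conditional quantile screening in censored heterogeneous data

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how many predictors can be screened for an effect on a conditional quantile of a right-censored response, when signal strength is measured by the complete-data utility of Wu & Yin (2015). The predictors are continuous, and censoring is independent of the response and the predictors. At most $n$ predictors are active, each with utility at least $\delta_n$, and the others have utility zero, where $\delta_n\to0$ and $n\delta_n/\log n\to\infty$. Under mild regularity conditions, the limit over all procedures is $\log p_n\sim n\delta_n/(2\Lambda)$, where $\Lambda$ is the value of an explicit variational problem. Under partial orthogonality the limit becomes $n\delta_n/(2\Lambda_0)$, where $\pi^2\Lambda_0$ is the Greenwood variance at the quantile, but rules that decide on each predictor separately remain at the first limit. The limits differ exactly when censoring occurs at lower quantile levels of the response, and ranking by any marginal statistic is then suboptimal as well. The supremum of $\Lambda/\Lambda_0$ is $\pi^2/4$. Under such censoring, the redistribution-of-mass utility of Wu & Yin can also be zero for an active predictor and positive for an inactive one.

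*Some key words:* Censored data; Feature screening; Greenwood variance; Heterogeneity; Minimax lower bound; Partial orthogonality; Ultrahigh dimensionality.

## 1. Introduction

Since Fan & Lv (2008), the usual first step in a regression with very many predictors $Z=(Z_1,\ldots,Z_{p_n})^{\rm T}$ has been to score them one at a time. He et al. (2013), Shao & Zhang (2014) and Wu & Yin (2015) developed scores for a single quantile level $\tau$. Their target is the active set $\mathcal A_\tau$, the smallest set of predictors that determines the conditional quantile $Q_\tau(Y\mid Z)$. In heterogeneous data, predictors outside $\mathcal A_\tau$ may still affect other quantiles.

For a continuous response with $\tau$th quantile $Q$, the utility of Wu & Yin can be written as
$$
\|d_k\|=E\{d_k(Z_k)^2\},\qquad d_k(t)=\operatorname{cov}\{I(Y>Q),I(Z_k<t)\}.
$$
They proved sure screening for $\log p_n=o(n^{1-2\alpha})$ when the active utilities are at least of order $n^{-\alpha}$, and gave a version for censored data. Guarantees of this form remain standard in survival screening, from Song et al. (2014) to Chen et al. (2026). They are sufficient conditions for particular statistics.

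More is known without censoring. Squared signals of order $n^{-1}\log p_n$ are rate-optimal for rank tests of independence (Han et al., 2017) and suffice, up to logarithmic factors, for screening monotone effects (Klusowski & Tian, 2020). Large-deviation constants for Cramér–von Mises statistics are classical (Nikitin, 1995), and exact selection thresholds are known for Gaussian means (Butucea et al., 2018). These results suggest that under censoring the limit at signal level $\delta_n$ should be $\log p_n\sim\pi^2n\delta_n/(2v_0)$, where $v_0$ is the asymptotic variance of the Kaplan–Meier estimator at $Q$.

We show that this is false in general, and find the correct limit. Our setting has continuous predictors, independent censoring, a sparse active set with weak signals, and zero utility outside that set. There are three conclusions. First, predictors that affect only lower quantiles reduce the attainable $\log p_n$ for every procedure, by a factor that can approach $\pi^2/4$. Second, under the partial orthogonality assumptions in Wu & Yin's Proposition 1, this loss can be recovered in full, but neither by thresholding nor by ranking marginal statistics. Marginal screening is known to suffer when correlated signals cancel (Jin et al., 2014); here it is suboptimal with at most one active predictor, independent of all the others. Third, Wu & Yin's censored utility is not specific to the level $\tau$, so we attain the limits with a different statistic. All proofs are in the Supplementary Material that follows §4.

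## 2. Screening procedures

### 2·1. Redistribution of mass under heterogeneity

We observe $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(Y,C)$ and $\Delta=I(Y\le C)$. Let $F$ and $G$ be the distribution functions of $Y$ and $C$, and write
$$
S=1-F,\qquad W=1/(1-G),\qquad b=1-\tau .
$$
Throughout, $F$, $G$ and $\tau\in(0,1)$ do not vary with $n$. Integrals over time run over $(-\infty,Q]$ unless other limits are shown.

*Condition* 1. The time $C$ is independent of $(Y,Z)$, and each $Z_k$ has a continuous distribution.

*Condition* 2. The function $F$ is continuous, $G$ is continuous on $(-\infty,Q]$, and $G(Q)<1$. Near $Q$ both have bounded densities, and that of $F$ is bounded away from zero.

We say that there is *early censoring* if
$$
\operatorname{pr}\{0<F(C)<\tau\}>0. \tag{1}
$$
Wu & Yin assume that $C$ has a positive density near $Q$, so (1) always holds in their theory for censored data.

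Their censored utility is $\|r_k\|=E\{r_k(Z_k)^2\}$, where $r_k(t)=E[\{\tau-\omega I(X<Q)\}I(Z_k<t)]$. The weight $\omega$ is $\{\tau-F(C)\}/S(C)$ if $\Delta=0$ and $F(C)\le\tau$, and is 1 otherwise.

**Proposition 1.** *Under Conditions 1 and 2,*
$$
r_k(t)=\{1-G(Q)\}d_k(t)+b\int\frac{\operatorname{cov}\{I(Y>y),I(Z_k<t)\}}{S(y)}\,dG(y). \tag{2}
$$
*If (1) holds, there is a law of $(Y,Z_1,Z_2)$ with $Y\sim F$, $\mathcal A_\tau=\{1\}$ and $Z_2$ independent of $\{Z_1,I(Y>Q)\}$, for which*
$$
\|d_1\|>0=\|d_2\|,\qquad \|r_1\|=0<\|r_2\|.
$$

This contradicts the assertion in Wu & Yin (2015, §2·2) that $r_k$ vanishes whenever $Q_\tau(Y\mid Z_k)$ is constant. The cause is that $\omega$ uses the marginal distribution of $Y$, whereas the weights of Wang & Wang (2009) use the conditional one. Wu & Yin's Theorem 3 is not contradicted, since it assumes a lower bound on $\|r_k\|$ itself. Their Example 1 has no censoring below the median, so it cannot show the effect at $\tau=1/2$.

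### 2·2. A marginal procedure

For a polynomial $q$ with $q(1)=0$, define
$$
\xi(q)=W(Q)I(X>Q)-b+(1-\Delta)I(X\le Q)W(X)q'\{W(X)\}-q\{W(X\wedge Q)\}.
$$
This is an augmented inverse probability weighted residual (Robins & Rotnitzky, 1992). For every $q$, its mean given $(Y,Z)$ is $I(Y>Q)-b$. Let $\hat\xi_i(q)$ be its value for the $i$th observation, with $G$ and $Q$ replaced by Kaplan–Meier estimates, and with value zero if this is undefined.

Fix an integer $H\ge2$. Let $\mathcal Q_H$ contain the first $H$ members of a fixed enumeration of the polynomials with rational coefficients that vanish at 1. Order the sample by $Z_{ik}$ and put
$$
T_k=\max\sum_h\frac{\{\sum_{i\in\mathcal B_h}\hat\xi_i(q_h)\}^2}{n/H^2+\sum_{i\in\mathcal B_h}\hat\xi_i(q_h)^2}.
$$
The maximum is over partitions into at most $H$ consecutive blocks $\mathcal B_h$ and over choices $q_h\in\mathcal Q_H$. We select
$$
\hat{\mathcal A}_\tau=\{k:T_k\ge(2+1/H)\log p_n\}.
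$$
Maximizing over partitions follows the dynamic slicing of Jiang et al. (2015), and choosing the augmentation from the data is related to Rubin & van der Laan (2008). The statistic is invariant under strictly increasing transformations of time and of each predictor. Dynamic programming computes it in $O(Hn^2)$ operations.

### 2·3. A procedure using dependence among predictors

For random variables $U$ and $U'$, let
$$
\rho(U,U')=\sup_{u,u'}|\operatorname{cov}\{I(U\le u),I(U'\le u')\}|,
$$
and let $\hat\rho$ be its empirical version. With $\eta=H^{-2}$, define
$$
\hat{\mathcal D}=\big\{k:\hat\rho(X,Z_k)\ge2\eta,\ \ |\{l:\hat\rho(Z_k,Z_l)\ge\eta^2/4\}|\le n\big\}.
$$
These predictors are clearly related to the observed time but to few other predictors. With probability tending to one there are only $O(n)$ of them, so a much lower threshold suffices. We select
$$
\tilde{\mathcal A}_\tau=\hat{\mathcal A}_\tau\cup\{k\in\hat{\mathcal D}:T_k\ge3(\log n\log p_n)^{1/2}\}.
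$$

## 3. Theoretical properties

We use two further conditions.

*Condition* 3. We have $|\mathcal A_\tau|\le n$, $\|d_k\|\ge\delta_n$ for $k\in\mathcal A_\tau$, and $\|d_k\|=0$ for $k\notin\mathcal A_\tau$.

*Condition* 4. The vector $Z_{\mathcal A_\tau^c}$ is independent of $\{Z_{\mathcal A_\tau},I(Y>Q)\}$.

Condition 3 combines sparsity with Wu & Yin's signal condition and the conclusion of their Proposition 1; the active set may be empty. Condition 4 is equivalent to the two assumptions of that proposition, and we call it partial orthogonality. Fix $F$ and $G$ satisfying Condition 2. Let $\mathcal P_n$ be the class of laws with these marginals that satisfy Conditions 1 and 3, and let $\mathcal P_n^\perp$ be the subclass satisfying Condition 4.

All asymptotic statements assume that
$$
\delta_n\to0,\qquad \frac{n\delta_n}{\log n}\to\infty,\qquad \frac{\log p_n}{n\delta_n}\to\kappa\in(0,\infty). \tag{3}
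$$
This covers $\delta_n=2cn^{-\alpha}$ for every $0<\alpha<1$. Fix a model size $m_n\ge n$ with $\log m_n=o(\log p_n)$, such as a polynomial in $n$. The risk of a screening rule $\mathcal M$ over a class $\mathcal P$ is
$$
R_n(\mathcal M,\mathcal P)=\sup_{P\in\mathcal P}P(\mathcal A_\tau\not\subseteq\mathcal M\ \text{ or }\ |\mathcal M|>m_n).
$$
In the lower bounds, rules may use $F$, $G$ and $\delta_n$.

For a measurable function $s:(-\infty,Q]\to[b,1]$, let
$$
v(s)=\tau b+b\int(1-b/s)\,dW .
$$
If $s$ is a continuous survival function with $s(Q)=b$, integration by parts gives $v(s)=b^2\int W\,d(1/s)$, which is the Greenwood variance.

A *profile* is a jointly measurable family $\{s_x:0\le x\le1\}$ of functions with values in $[b,1]$ such that $\int_0^1s_x(y)\,dx=S(y)$ for all $y\le Q$. Let $\Psi$ be the set of absolutely continuous $\psi$ on $[0,1]$ with $\psi(0)=0$ and $4\int_0^1\psi'^2\le1$. Define
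$$
\Lambda=\sup_{\psi\in\Psi}\ \sup_{\{s_x\}}\int_0^1\psi(x)^2v(s_x)\,dx,\qquad \Lambda_0=\frac{v(S)}{\pi^2}.
$$
The inner supremum is over profiles, and Lemma 1 gives its solution explicitly.

**Theorem 1.** *Assume Condition 2 and (3).*

(i) *If $\kappa<1/(2\Lambda)$, then for every sufficiently large fixed $H$, $\operatorname{pr}(\hat{\mathcal A}_\tau=\mathcal A_\tau)\to1$ uniformly over $\mathcal P_n$.*

(ii) *If $\kappa>1/(2\Lambda)$, then $R_n(\mathcal M,\mathcal P_n)\to1$ for every rule $\mathcal M$.*

At signal level $2cn^{-\alpha}$ the limit is therefore $\log p_n\sim cn^{1-\alpha}/\Lambda$. Below it the active set is recovered exactly. Above it, even $p_n^{o(1)}$ retained predictors can miss the only active one.

**Theorem 2.** *Assume Condition 2 and (3).*

(i) *If $\kappa<1/(2\Lambda_0)$, then for every sufficiently large fixed $H$, $\operatorname{pr}(\tilde{\mathcal A}_\tau=\mathcal A_\tau)\to1$ uniformly over $\mathcal P_n^\perp$.*

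(ii) *If $\kappa>1/(2\Lambda_0)$, then $R_n(\mathcal M,\mathcal P_n^\perp)\to1$ for every rule $\mathcal M$.*

Call a rule *separable* if its decision on $k$ is a function of $\{(X_i,\Delta_i,Z_{ik}):i\le n\}$. Examples are $\hat{\mathcal A}_\tau$ and Wu & Yin's thresholding rules. A *ranking rule* applies one real-valued function to these data for every $k$ and keeps the $m_n$ largest scores, breaking ties at random.

**Theorem 3.** *Assume Condition 2 and (3).*

(i) *If $\kappa>1/(2\Lambda)$, every separable rule has $\liminf R_n(\mathcal M,\mathcal P_n^\perp)\ge1/2$.*

(ii) *If (1) holds, there is $\Lambda_1\in(\Lambda_0,\Lambda]$, depending only on $F$, $G$ and $\tau$, such that for $\kappa>1/(2\Lambda_1)$ every ranking rule has $\liminf R_n(\mathcal M,\mathcal P_n^\perp)\ge1/2$.*

Table 1 collects the limits, and the last theorem compares them.

Table 1. *Critical values of $\log p_n/(n\delta_n)$*

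| Class | Separable rules | All rules |
|---|---|---|
| $\mathcal P_n$ | $1/(2\Lambda)$ | $1/(2\Lambda)$ |
| $\mathcal P_n^\perp$ | $1/(2\Lambda)$ | $1/(2\Lambda_0)$ |

**Theorem 4.** *Under Condition 2,*
$$
\Lambda_0\le\Lambda\le\frac{\tau b}{\pi^2}+\frac{v(S)-\tau b}{4},
$$
*and $\Lambda>\Lambda_0$ if and only if (1) holds. For each such $F$ and $\tau$, the supremum of $\Lambda/\Lambda_0$ over $G$ satisfying Condition 2 is $\pi^2/4$.*

The gap arises as follows. An inactive predictor cannot change the probability of failure before $Q$, but it can change when those failures happen. If they happen late at extreme values of the predictor, more of them are censored there. The variance then rises at the extremes, which is where the utility puts most weight.

## 4. Examples

*Example* 1. If $G(Q)=0$, then $\Lambda=\Lambda_0=\tau(1-\tau)/\pi^2$, and a separable rule is optimal in both classes.

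*Example* 2. Let $\tau=1/2$ and $G=F$, so that $v(S)=3/8$. Take $s_x=\max(1/2,2S-1)$ for $x\le1/2$ and $s_x=\min(1,2S-1/2)$ for $x>1/2$. The corresponding variances are $\{1-\log(3/2)\}/2$ and $1-2\log(4/3)$. With $\psi(x)=2^{1/2}\pi^{-1}\sin(\pi x/2)$, they receive weights $\pi^{-2}(1/2\mp1/\pi)$. Together with Theorem 4, this gives $1.07<\Lambda/\Lambda_0<1.49$. Ratios near $\pi^2/4$ arise under heavy censoring shortly before $Q$.

The results are asymptotic, and we make no claim about finite samples or the practical choice of $H$. We have not found the exact limit for ranking rules over $\mathcal P_n^\perp$. Under (1), Theorems 1 and 3 place it between $1/(2\Lambda)$ and $1/(2\Lambda_1)$.

## Supplementary material

### S1. Proof of Proposition 1

By the definition of $\omega$,
$$
\tau-\omega I(X<Q)=I(X\ge Q)+\frac{b\,I(C<Y,\,C<Q)}{S(C)}-b .
$$
Given $(Y,Z)$, this has mean $\{1-G(Q)\}I(Y>Q)+b\int I(Y>y)S(y)^{-1}dG(y)-b$ almost surely. Its unconditional mean is zero, and (2) follows.

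Under (1), fix a Lipschitz function $g\ge0$ on $[0,1]$, supported in a compact subinterval of $(0,\tau)$, with $E[g\{F(C)\}]>0$. We use this function again below. Put
$$
\ell(f)=\{1-G(Q)\}f(\tau)+b\int f(F)S^{-1}dG,
$$
so that $\ell(g)>0$. Let $g_0(u)=u(1-u)$, $g_1=g_0-\ell(g_0)g/\ell(g)$ and $g_2=g$. Take $Z_1$ and $Z_2$ independent and uniform on $(-1,1)$, and set
$$
\operatorname{pr}(Y>y\mid Z)=S(y)+\epsilon[Z_1g_1\{F(y)\}+Z_2g_2\{F(y)\}].
$$
For small $\epsilon>0$ this is a survival function, strictly decreasing in $F(y)$, with mean $S(y)$. It crosses $b$ outside the support of $g_2(F)$, on the side of $Q$ determined by the sign of $Z_1$. Hence $\mathcal A_\tau=\{1\}$. The stated independence holds because $g_2(\tau)=0$.

The functions $d_k(t)$ and $r_k(t)$ equal $\epsilon E\{Z_kI(Z_k<t)\}$ times $g_k(\tau)$ and $\ell(g_k)$, respectively. Since $g_1(\tau)>0=g_2(\tau)$ and $\ell(g_1)=0<\ell(g_2)$, the result follows. ∎

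### S2. The variational problem and proof of Theorem 4

The functional $v$ is concave, lies in $[\tau b,W(Q)]$, and satisfies
$$
|v(s)-v(\tilde s)|\le\int|s-\tilde s|\,dW. \tag{S1}
$$
For $\psi\in\Psi$, the Cauchy–Schwarz inequality gives $\psi^2\le1/4$. Wirtinger's inequality gives $\int_0^1\psi^2\le1/\pi^2$, with equality for $\psi_*(x)=2^{1/2}\pi^{-1}\sin(\pi x/2)$.

**Lemma 1.** (a) *Let $f$ be bounded, measurable and nonzero almost everywhere on $[0,1]$. Among profiles, $\int_0^1f^2v(s_x)\,dx$ is maximized by*
$$
s_x(y)=\min[1,\max\{b,\lambda(y)|f(x)|\}] \tag{S2}
$$
*for a nonincreasing function $\lambda$. The maximum depends on $f$ only through the distribution of $|f|$.*

(b) *Let $\phi$ be absolutely continuous on $[0,1]$, with $\int_0^1\phi'^2\le1$ and $\max\phi=-\min\phi$. Then $\phi^2\le1/4$, $\int_0^1\phi^2\le1/\pi^2$, and $\int_0^1\phi^2v(s_x)\,dx\le\Lambda$ for every profile.*

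*Proof.* (a) As $\lambda$ runs over $[0,\infty]$, the integral of (S2) over $x$ is continuous and nondecreasing from $b$ to 1. Let $\lambda(y)$ be the least value at which it equals $S(y)$. If $S(y)$ is $b$ or 1, the constraint leaves no choice of profile at $y$. Otherwise $0<\lambda(y)<\infty$, and (S2) minimizes $f(x)^2/u+u/\lambda(y)^2$ over $u\in[b,1]$. Integrating over $x$ shows that it minimizes $\int_0^1f^2/s_x(y)\,dx$ under the constraint. Now integrate with respect to $W$. Both $\lambda$ and the resulting value are determined by the distribution of $|f|$.

(b) We use a classical rearrangement argument that counts multiplicities (Duff, 1970). By approximating $\phi'$ in $L_2$ and recentring, we may assume that $\phi$ is piecewise linear with nonzero slopes. Let $\psi$ be the increasing rearrangement of $|\phi|$. It is continuous and piecewise linear, with $\psi(0)=0$.

Since the range of $\phi$ is symmetric, $|\phi|$ takes almost every level in $(0,\max\phi)$ at two or more points. If the absolute slopes there are $c_j$, the slope of $\psi$ at that level is $(\sum c_j^{-1})^{-1}\le\sum c_j/4$. Integrating over levels gives $4\int\psi'^2\le\int\phi'^2$, so $\psi\in\Psi$. The claims follow from equimeasurability and (a). ∎

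*Proof of Theorem 4.* The choices $\psi=\psi_*$ and $s_x=S$ give $\Lambda\ge\Lambda_0$. For the upper bound, write $v=\tau b+(v-\tau b)$ and use $\int\psi^2\le1/\pi^2$, $\psi^2\le1/4$ and Jensen's inequality $\int_0^1v(s_x)\,dx\le v(S)$.

If (1) fails, then $S(y)\in\{b,1\}$ for $dW$-almost every $y\le Q$. Every profile then equals $S$ almost everywhere, and $\Lambda=\Lambda_0$. If (1) holds, take $g$ from §S1 and put
$$
s_x=S+\epsilon\operatorname{sign}(2x-1)g(F). \tag{S3}
$$
This is a profile for small $\epsilon$. At $\epsilon=0$, the derivative of $\int_0^1\psi_*^2v(s_x)\,dx$ is
$$
b^2\int g(F)S^{-2}dW\int_0^1\psi_*(x)^2\operatorname{sign}(2x-1)\,dx>0 .
$$
Thus $\Lambda>\Lambda_0$.

The upper bound implies $\Lambda/\Lambda_0<\pi^2/4$. For sharpness, fix $0<\epsilon<\tau$. Spread the mass of $G$ below $Q$ continuously over $\{y:\epsilon^2/2\le S(y)-b\le\epsilon^2\}$, and place the rest at $Q+1$. On that set take $s_x=b+(S-b)I(x>1-\epsilon)/\epsilon$, and elsewhere take $s_x=S$. With $w=\int(S-b)\,dW$ and $\psi(x)=x/2$,
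$$
v(S)\le\tau b+w,\qquad \Lambda\ge\frac{(1-\epsilon)^2bw}{4(b+\epsilon)}.
$$
Let $G(Q)\to1$, so that $w\to\infty$, and then let $\epsilon\to0$. ∎

### S3. Proofs of the upper bounds

In this section $H$ is fixed as $n\to\infty$, and all probability statements are uniform over $\mathcal P_n$.

**Lemma 2.** *We have $E\{\xi(q)\mid Y,Z\}=I(Y>Q)-b$. There are constants $e_H\to0$, depending only on $F$, $G$, $\tau$ and $H$, with the following property. Given any event of positive probability determined by $Z$, let $s$ be the conditional survival function of $Y$, and put $\mu=s(Q)-b$ and $s^+=\max(s,b)$. Conditionally on that event,*
$$
\min_{q\in\mathcal Q_H}E\{\xi(q)^2\}\le v(s^+)+W(Q)|\mu|+e_H .
$$

*Proof.* Write $B=I(Y>Q)$, $a=q'(W)$ and $M_C(y)=(1-\Delta)I(X\le y)-\int_{-\infty}^{y\wedge X}W\,dG$. Since $dW=W^2dG$, direct calculation gives $W(Q)I(X>Q)=B(1-\int W\,dM_C)$, and hence
$$
\xi(q)=B-b+\int(a-B)W\,dM_C .
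$$
Given $(Y,Z)$, the process $M_C$ is a martingale. The integral therefore has conditional mean zero and conditional variance $\int\{a(y)-B\}^2I(Y>y)\,dW(y)$. On the stated event,
$$
E\{\xi(q)^2\}=\tau b+(\tau-b)\mu+\int\{(1-2a)(b+\mu)+a^2s\}\,dW .
$$
At $a=b/s^+$, the right-hand side is at most $v(s^+)+W(Q)|\mu|$.

The function $b/s^+$ is monotone with values in $[b,1]$, and such functions form a totally bounded subset of $L_2(dW)$. Rational polynomials in $W$ are dense in that space. Thus $\{q'(W):q\in\mathcal Q_H\}$ approximates all these functions with an error that tends to zero uniformly as $H\to\infty$. The displayed expression is Lipschitz in $a$ on bounded subsets of $L_2(dW)$, uniformly in $s$. ∎

Let $T_k^\circ$ be $T_k$ computed with $\xi_i$ in place of $\hat\xi_i$. Under Condition 2, both Kaplan–Meier estimators have uniform error $O_p(n^{-1/2})$ up to a fixed point beyond $Q$ (Breslow & Crowley, 1974). Hence $\hat Q-Q=O_p(n^{-1/2})$, and $O_p(n^{1/2})$ of the $X_i$ lie between $Q$ and $\hat Q$. For $q\in\mathcal Q_H$ it follows that $\max_i|\hat\xi_i(q)|=O_p(1)$ and $\sum_i|\hat\xi_i(q)-\xi_i(q)|=O_p(n^{1/2})$. These quantities do not involve the predictors.

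Thus all block sums change by $O_p(n^{1/2})$. All denominators, being at least $n/H^2$, change by a factor $1+O_p(n^{-1/2})$. Since $T_k^\circ\le n$ by the Cauchy–Schwarz inequality,
$$
\max_k|T_k^{1/2}-(T_k^\circ)^{1/2}|=O_p(1). \tag{S4}
$$

**Lemma 3.** *Let $x_n=o(n)$ and $x_n/\log n\to\infty$. For every $\epsilon>0$ and every nonrandom set $\mathcal N$ of at most $\exp(x_n)$ inactive indices, $\operatorname{pr}\{\max_{k\in\mathcal N}T_k\ge(2+\epsilon)x_n\}\to0$.*

*Proof.* For inactive $k$, Conditions 1 and 3 give $\operatorname{pr}(Y>Q\mid Z_k)=b$ almost surely. Conditionally on $Z_{1k},\ldots,Z_{nk}$, the residuals are therefore independent over $i$, centred, and bounded by a constant $K_H$.

There are $O(n^H)$ choices of blocks and polynomials. Fix one and put
$$
N_h=\sum_{i\in\mathcal B_h}\xi_i(q_h),\qquad D_h=n/H^2+\sum_{i\in\mathcal B_h}E\{\xi_i(q_h)^2\mid Z_{ik}\}.
$$
For a unit vector $u$, the quantity $\sum_hu_hN_hD_h^{-1/2}$ is a sum of independent centred terms, each bounded by $HK_Hn^{-1/2}$, with total variance at most 1. By Bernstein's inequality it exceeds $t$ with probability at most $\exp\{-t^2/(2+HK_Htn^{-1/2})\}$.

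Choose $\gamma>0$ with $(1-\gamma)^3(2+\epsilon/2)>2+\epsilon/4$. Take a finite set of unit vectors such that, for every vector, the largest inner product with one of them is at least $1-\gamma$ times its length. By Hoeffding's inequality, each sample denominator is at least $(1-\gamma)D_h$ except with probability $\exp(-c'n)$, for some $c'>0$. Since $x_n=o(n)$, a union bound gives
$$
\operatorname{pr}\{T_k^\circ\ge(2+\epsilon/2)x_n\}\le O(n^H)\exp\{-(1+\epsilon/8)x_n\}.
$$
Sum over $\mathcal N$ and apply (S4). ∎

**Lemma 4.** *Let $\Lambda'>\Lambda$. For all sufficiently large $H$, $\operatorname{pr}(\min_{k\in\mathcal A_\tau}T_k\ge n\delta_n/\Lambda')\to1$. The same holds for every $\Lambda'>\Lambda_0$ if the minimum is restricted to active $k$ with $\rho(X,Z_k)\le3H^{-2}$.*

*Proof.* Fix an active $k$. By the probability integral transformation we may take $Z_k$ uniform on $(0,1)$, so that $\int_0^1d_k^2\ge\delta_n$. Divide $[0,1]$ into $H-1$ equal closed cells, and choose a maximizer of $|d_k|$ in each. These points cut $[0,1]$ into at most $H$ intervals $I_h$ of lengths $w_h>0$.

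Let $s_h$ be the survival function of $Y$ given $Z_k\in I_h$, and put
$$
\mu_h=s_h(Q)-b,\qquad \sigma_h^2=\min_{q\in\mathcal Q_H}E\{\xi(q)^2\mid Z_k\in I_h\}+\frac1{H^2w_h},\qquad \mathcal I_k=\sum_h\frac{w_h\mu_h^2}{\sigma_h^2}.
$$
Use these nonrandom intervals and the minimizing polynomials in $T_k^\circ$. The block sums have means $nw_h\mu_h$, and the denominators have means $nw_h\sigma_h^2$. By Hoeffding's inequality, their errors are $O_p\{(n\log n)^{1/2}\}$ simultaneously over the at most $n$ active indices. With (S4), this gives
$$
T_k^{1/2}\ge(n\mathcal I_k)^{1/2}-O_p\{(\log n)^{1/2}\}\qquad(k\in\mathcal A_\tau). \tag{S5}
$$

It remains to bound $\mathcal I_k$ from below, and we may assume that $\mathcal I_k\le\delta_n/\Lambda_0$. Regard $\mu$, $\sigma$ and $s^+$ as step functions on $[0,1]$. By Lemma 2, $\int_0^1\sigma^2\le K$ for a constant $K$ free of $H$ and $n$. Thus
$$
\beta=\int_0^1|\mu|\le(K\mathcal I_k)^{1/2}=o(1).
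$$
The function $\bar d(t)=\int_0^t\mu$ agrees with $d_k$ at the chosen points and vanishes at 0 and 1. On each cell, $|d_k|\le|\bar d|+\int_{\rm cell}|\mu|$. Hence
$$
\delta_n^{1/2}\le\Big(\int_0^1\bar d^{\,2}\Big)^{1/2}+\beta(H-1)^{-1/2}.
$$
Take $\phi'=-\bar d/(\int\bar d^{\,2})^{1/2}$, or $\phi'=0$ if $\bar d=0$, and centre $\phi$ as in Lemma 1(b). Integration by parts gives $(\int\bar d^{\,2})^{1/2}=\int\mu\phi$. By the Cauchy–Schwarz inequality,
$$
\delta_n^{1/2}\le\bigg\{\Big(\int_0^1\phi^2\sigma^2\Big)^{1/2}+\Big(\frac K{H-1}\Big)^{1/2}\bigg\}\mathcal I_k^{1/2}. \tag{S6}
$$
Lemma 2 and $\phi^2\le1$ give
$$
\int_0^1\phi^2\sigma^2\le\int_0^1\phi^2v(s^+)+W(Q)\beta+e_H+1/H. \tag{S7}
$$

For $y\le Q$ we have $0\le s_h^+-s_h\le|\mu_h|$, so $\bar s=\sum w_hs_h^+$ lies between $S$ and $S+\beta$. The functions
$$
\tilde s_h=b+(s_h^+-b)(S-b)/(\bar s-b),
$$
with $0/0=0$, form a profile. They satisfy $\tilde s_h\le s_h^+$ and $\sum w_h(s_h^+-\tilde s_h)\le\beta$. By (S1) and Lemma 1(b),
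$$
\int_0^1\phi^2v(s^+)\le\Lambda+W(Q)\beta .
$$
The first claim now follows from (S5)–(S7) and $\log n=o(n\delta_n)$.

For the second claim, Condition 1 gives
$$
w_h\{s_h(y)-S(y)\}=W(y)\operatorname{cov}\{I(X>y),I(Z_k\in I_h)\}\qquad(y\le Q).
$$
If $\rho(X,Z_k)\le3H^{-2}$, then $\sum w_h|s_h^+-S|\le\sum w_h|s_h-S|\le6W(Q)/H$. By (S1) and Lemma 1(b), $\int_0^1\phi^2v(s^+)\le\Lambda_0+6W(Q)^2/H$. We conclude as before. ∎

*Proof of Theorem 1*(i). Choose $\Lambda<\Lambda'<1/(2\kappa)$, and take $H$ so large that Lemma 4 applies and $(2+1/H)\kappa<1/\Lambda'$. With probability tending to one, Lemma 4 shows that all active indices are selected. Lemma 3 with $x_n=\log p_n$ shows that no inactive index is. ∎

*Proof of Theorem 2*(i). Since $\log p_n=o(n)$, the Vapnik–Chervonenkis inequality for quadrants gives $\hat\rho-\rho=o_p(1)$ simultaneously for all pairs among $X,Z_1,\ldots,Z_{p_n}$. With probability tending to one, $\hat{\mathcal D}$ is therefore contained in the nonrandom set
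$$
\mathcal D=\big\{k:\rho(X,Z_k)>\eta,\ \ |\{l:\rho(Z_k,Z_l)\ge\eta^2/2\}|\le n\big\}.
$$
By Condition 4, $\rho(Z_k,Z_l)=0$ for active $k$ and inactive $l$. Hence, with probability tending to one, $\hat{\mathcal D}$ also contains every active $k$ with $\rho(X,Z_k)>3\eta$.

We next show that $|\mathcal D|=O(n)$. Choose finitely many indicators $I(X\le y)$ such that every indicator of this form is within $\eta/2$ of one of them in $L_1$. For each $k\in\mathcal D$, one of the chosen indicators has covariance at least $\eta/2$ with some $\chi_k$ of the form $I(Z_k\le t)$ or $I(Z_k>t)$. If $N$ indices share the same chosen indicator, the Cauchy–Schwarz inequality gives
$$
N^2\eta^2\le\operatorname{var}\Big(\sum\chi_k\Big)\le Nn/4+N^2\eta^2/2 .
$$
Thus $N\le n/(2\eta^2)$, and $|\mathcal D|=O(n)$.

Apply Lemma 3 to all inactive indices with $x_n=\log p_n$, and to those in $\mathcal D$ with $x_n=(\log n\log p_n)^{1/2}$. With probability tending to one, none is selected. For large $H$, the second part of Lemma 4 puts the active indices with $\rho(X,Z_k)\le3\eta$ in $\hat{\mathcal A}_\tau$. The remaining active indices lie in $\hat{\mathcal D}$. They pass the lower threshold by the first part of Lemma 4, because $(\log n\log p_n)^{1/2}=o(n\delta_n)$. ∎

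### S4. Proofs of the lower bounds

*Construction.* Let $s_1,\ldots,s_J$ be continuous survival functions with average $S$, such that $s_j>b$ on $(-\infty,Q)$ and $s_j=S$ on $[Q,\infty)$. For $\psi\in\Psi$, let $\psi_j$ be its average over the cell $((j-1)/J,j/J)$, and suppose that
$$
V=J^{-1}\sum_j\psi_j^2v(s_j)>0 .
$$

We can make $V$ exceed any number below $\Lambda$. Take a nearly optimal $\psi$ that is piecewise linear with nonzero slopes, together with its profile (S2). On $(-\infty,Q]$, let $s_j$ be $1-\epsilon$ times the average of $s_x$ over the $j$th cell, plus $\epsilon S$. These functions are nonincreasing, lie in $[b,1]$ and average to $S$. They are therefore continuous, tend to 1 at $-\infty$ and equal $b$ at $Q$. They exceed $b$ before $Q$ because $S$ does. Concavity of $v$ and uniform continuity of $\psi$ give the assertion for large $J$ and small $\epsilon$.

Let $L$ be uniform on $\{1,\ldots,J\}$, let the $\varepsilon_l$ be symmetric signs, and let the $U_l$ be uniform on $(0,1)$, all independent. Put
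$$
Z_l=\varepsilon_l(L-U_l)/J\qquad(l=1,\ldots,p_n).
$$
Each $Z_l$ is uniform on $(-1,1)$ and determines $L$. Let $C\sim G$ be independent of $(Y,Z)$. Under $P_0$, the survival function of $Y$ given $Z$ is $s_L$. Under $P_k$ it is
$$
s_L(y)\{1+\theta\varepsilon_k\psi_Lb\,\Gamma_L(y)\},\qquad \Gamma_j(y)=\int_{-\infty}^{y\wedge Q}W\,d(1/s_j),\qquad \theta=\frac{\delta_n^{1/2}}V. \tag{S8}
$$
Relative to $-ds_L$, this has density $1+\theta\varepsilon_k\psi_Lb\{\Gamma_L(y)-I(y\le Q)W(y)/s_L(y)\}$. The density is $1+O(\theta)$ uniformly, so (S8) is a survival function for large $n$.

*Membership of the class.* Averaging over $\varepsilon_k$ shows that $(Y,Z_{-k})$ has the same law under $P_k$ as under $P_0$, where $Z_{-k}$ omits the $k$th predictor. Hence $Y\sim F$, and $d_l=0$ for $l\ne k$. Moreover,
$$
P_k(Y>Q\mid Z)-b=\theta\varepsilon_k\psi_Lv(s_L).
$$
The conditional quantile is a function of $Z_k$ and changes with $\varepsilon_k$ when $\psi_L\neq0$, so $\mathcal A_\tau=\{k\}$. The function $\phi(t)=\operatorname{sign}(2t-1)\psi(|2t-1|)$ has $\int_0^1\phi'^2\le1$. Integration by parts and the Cauchy–Schwarz inequality give
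$$
\|d_k\|^{1/2}\ge E_k\big[\{I(Y>Q)-b\}\phi\{(Z_k+1)/2\}\big]=\theta V=\delta_n^{1/2}.
$$
Thus $P_k\in\mathcal P_n$.

*Change of measure.* The likelihood ratio of $P_k$ to $P_0$ for one observation $(X,\Delta,Z)$ is $1+u$, where
$$
u=\theta\varepsilon_k\psi_L\zeta,\qquad \zeta=b\{\Gamma_L(X)-\Delta I(X\le Q)W(X)/s_L(X)\}.
$$
Under $P_0$ and given $Z$, we have $\zeta=-b\int(W/s_L)\,dM$, where $M$ is the counting process martingale for failure. Its conditional mean is zero, and its conditional variance is $b^2\int W\,d(1/s_L)=v(s_L)$. Therefore $E_0(u)=0$, $E_0(u^2)=\delta_n/V$, and $|u|=O(\delta_n^{1/2})$ uniformly.

Under $P_k$, the loglikelihood ratio of the sample has mean
$$
nE_0\{(1+u)\log(1+u)\}=\{1+o(1)\}\,n\delta_n/(2V)
$$
and variance $O(n\delta_n)$. Suppose that $1/(2V)<\kappa'<\kappa$. By Chebyshev's inequality, the loglikelihood ratio exceeds $\kappa'n\delta_n$ with $P_k$-probability $o(1)$, uniformly in $k$. We now argue as in the strong converse for channel coding. For any rule, $\sum_kP_0(k\in\mathcal M,|\mathcal M|\le m_n+1)\le m_n+1$, so
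$$
\frac1{p_n}\sum_kP_k(k\in\mathcal M,\ |\mathcal M|\le m_n+1)\le o(1)+\frac{(m_n+1)\exp(\kappa'n\delta_n)}{p_n}\to0. \tag{S9}
$$

*Proof of Theorem 1*(ii). Since $\Lambda>1/(2\kappa)$, we can choose $V>1/(2\kappa)$. The result is then (S9). ∎

*Proof of Theorem 2*(ii). Take $s_j=S$ and $\psi=\psi_*$, so that $V\to\Lambda_0$ as $J\to\infty$. Give each predictor its own independent copy $L_l$ of $L$, and use $L_k$ in (S8). Then $Z_{-k}$ is independent of $(Y,Z_k)$, so $P_k\in\mathcal P_n^\perp$. The derivation of (S9) is unchanged. ∎

*Proof of Theorem 3*(i). Use the construction with a common $L$ and $V>1/(2\kappa)$. Under $P_0$ the active set is empty and $I(Y>Q)$ is independent of $Z$, so $P_0\in\mathcal P_n^\perp$. Let $P_k'$ agree with $P_k$ on $(Y,Z_k)$, with the other predictors uniform and independent of everything else. Then $P_k'\in\mathcal P_n^\perp$.

For a separable rule, $P_k'(k\in\mathcal M)=P_k(k\in\mathcal M)$, and $\mathcal M\setminus\{k\}$ has the same law under $P_k$ as under $P_0$. Hence
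$$
P_k'(k\in\mathcal M)\le P_k(k\in\mathcal M,\ |\mathcal M|\le m_n+1)+P_0(|\mathcal M|>m_n).
$$
Averaging over $k$ and using (S9) gives $1-R_n(\mathcal M,\mathcal P_n^\perp)\le o(1)+R_n(\mathcal M,\mathcal P_n^\perp)$. ∎

*Proof of Theorem 3*(ii). In (S3), fix $\epsilon>0$ so small that $\epsilon g$ has Lipschitz constant below $1/2$ and $\Lambda_1=\int_0^1\psi_*^2v(s_x)\,dx>\Lambda_0$. Take $\psi=\psi_*$ and $J$ even, and let $s_j$ be the value of (S3) on the $j$th cell. For large $J$ we have $V>1/(2\kappa)$.

Let $(L',Z')$ be an independent copy of $(L,Z)$. Given $(Z,Z')$, let $Y$ have the survival function obtained by adding $s_{L'}-S$ to (S8). By the choice of $\epsilon$, its density with respect to $dF$ is bounded away from zero for large $n$. Since $E(s_{L'})=S$, the law of $(Y,Z)$ is still $P_k$. Averaging over $\varepsilon_k$ leaves the survival function $s_L+s_{L'}-S$. Hence the law of $(Y,Z_{-k},Z'_{-k})$ is symmetric in its two blocks of predictors.

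Let $P_k''$ be the law in which the $k$th predictor is $Z_k$ and the others are $Z'_{-k}$. The added term vanishes near $Q$, and the conditional survival function crosses $b$ where $F(y)=\tau+O(\theta)$. For large $n$, neither the conditional quantile nor the conditional probability of $Y>Q$ involves $L'$. Therefore $\mathcal A_\tau=\{k\}$ and $P_k''\in\mathcal P_n^\perp$.

Attach independent uniform variables to the scores to break ties. Let $t$ and $t'$ be the $m_n$th largest scores in $Z_{-k}$ and $Z'_{-k}$. By (S9), the score of $Z_k$ is below $t$ with probability $1-o(1)$, on average over $k$. By symmetry, $t'\ge t$ with probability at least $1/2$. When both events occur, the rule omits $k$ under $P_k''$. Thus $R_n(\mathcal M,\mathcal P_n^\perp)\ge1/2-o(1)$. ∎
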